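# NONSMOOTH TRUST REGION ALGORITHMS ON RIEMANNIAN MANIFOLDS THAT USE ONLY COMPARISONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We construct a randomized trust region algorithm for a locally Lipschitz function $f$ on a complete $n$-dimensional Riemannian manifold. It needs no model function, no subgradients and no function values, and only asks whether $f(y)<f(z)$. With a universal choice of parameters, almost surely every accumulation point is Clarke critical. Suppose further that the initial optimality gap $\Delta$ is finite and that the pullbacks of $f$ to the trust regions are $L$-Lipschitz. With tuned parameters, $O(n\Delta L^2\varepsilon^{-1}\eta^{-3})$ exact comparisons then yield a point whose $\varepsilon$-subdifferential has expected distance at most $\eta$ from the origin. The universal choice loses only logarithmic factors. This order was previously obtained in $\mathbb R^n$ from function values. The method compares extremely close points, so we also give a variant that tolerates wrong answers between values whose difference is inverse polynomially small. Its bound has $n+L^2/\eta^2$ in place of $n$.

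*Key words and phrases.* Riemannian manifolds, Lipschitz function, Trust region method, Comparison oracle, Complexity.

*AMS Subject Classifications:* 49J52, 65K05, 90C56.

## 1. INTRODUCTION

Geometric medians, total variation denoising of directional data and minimax eigenvalue problems all lead to

$$\min_{x\in M} f(x),$$

where $M$ is a complete Riemannian manifold and $f$ is locally Lipschitz. A trust region method for this problem approximately minimizes a model

$$Q_k(d)=f(x_k)+\Phi(x_k,d)+\tfrac12\langle B_kd,d\rangle$$

over a ball of radius $\delta_k$ in $T_{x_k}M$. It accepts the step if the ratio of actual to predicted reduction exceeds a positive threshold.

Extending work of Qi and Sun [22], Grohs and Hosseini proved that all accumulation points of this iteration are critical with respect to $\Phi$ [13, Theorem 3.6]. Their theorem assumes a bounded level set, bounded matrices $B_k$, and a function $\Phi$ that bounds the increments of $f$ from above up to a locally uniform remainder. It provides no rate.

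Such a $\Phi$ is hard to supply. The Clarke directional derivative does not in general have a uniform remainder, and methods based on it can converge to noncritical points [1, 6]. The support function of the $\varepsilon$-subdifferential involves all subgradients in a ball. In this paper we obtain global convergence, together with a polynomial complexity bound, from much less information: the algorithm can only find out which of two points is better.

**Previous Work.** Convergence to Clarke critical points has been established for several trust region and sampling methods, in linear spaces [1, 6, 19] and on manifolds [14, 16]. These methods use function values, and most of them also use subgradients.

Complexity bounds concern the number of queries needed to bring the $\varepsilon$-subdifferential within distance $\eta$ of the origin. Let $f$ be $L$-Lipschitz on $\mathbb R^n$, with initial gap $\Delta$. Then $O(\Delta L^2\varepsilon^{-1}\eta^{-3})$ gradients suffice [27, 9, 8], and Kornowski [17] proved a matching lower bound for zero-respecting methods. A parameter-free method using values and gradients is given in [21], and bounds on manifolds in [24]. Kornowski and Shamir [18] showed that $O(n\Delta L^2\varepsilon^{-1}\eta^{-3})$ function values suffice, even stochastic ones. Deterministic methods need exponentially many queries in $n$ at fixed small accuracy [10].

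For comparisons, polynomial bounds are known for smooth functions; see for example [3, 23]. Direct search and random search have asymptotic guarantees without smoothness [2, 25]. However, the descent directions at a kink may occupy an exponentially small part of the sphere, so those arguments give no polynomial bound. The closest work we know of is [12]. It treats nonsmooth nonconvex functions with random comparisons whose law is a known function of $f(y)-f(z)$, and it recovers this difference from the answers. Our comparisons do not determine such differences, since they are unchanged by every strictly increasing transformation of $f$.

**Contributions.** We modify the algorithm of [13] by drawing the radius at random, accepting every decrease, and computing the step from comparisons. The main result is Theorem 4.3, which rests on the general Theorem 3.2.

First, for every locally Lipschitz $f$ and a universal choice of parameters, almost surely all accumulation points are Clarke critical. No model and no bounded level set are required. If the model step of [13] is also tried, with $\Phi$ and $B_k$ as in that paper, the accumulation points are critical with respect to $\Phi$ as well.

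Second, if $\Delta<\infty$ and the pullbacks of $f$ are $L$-Lipschitz on the trust regions, then $O(n\Delta L^2\varepsilon^{-1}\eta^{-3})$ exact comparisons suffice. Thus the order in [18] is attained with one bit per query, on every complete manifold. The universal parameters achieve it up to logarithmic factors, for all $\varepsilon$ and $\eta$ in a single run. We know of no earlier polynomial bound for nonsmooth nonconvex functions in this oracle model, even in $\mathbb R^n$. Linear growth in $n$ is unavoidable (Proposition 5.1).

Third, under the same Lipschitz bound at all points of $M$, Theorem 4.5 allows arbitrary answers when two values differ by an inverse polynomially small amount. The order of the bound is unchanged if $n\ge L^2/\eta^2$.

The difficulty is that comparisons reveal at best the direction of a gradient, whereas the analyses in [8, 18] sum gradients with their true lengths. We keep the online learning scheme of Cutkosky, Mehta and Orabona [8] and weight its updates so that the unknown lengths cancel. The sources of the other ingredients are indicated where they are used.

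## 2. PRELIMINARIES

Let $M$ be a connected complete Riemannian manifold of dimension $n$, and let $f:M\to\mathbb R$ be locally Lipschitz. The Clarke subdifferential $\partial f$ is locally bounded and upper semicontinuous, with nonempty compact convex values; see [15]. A point $x$ is *Clarke critical* if $0\in\partial f(x)$. A *comparison* is a query that answers the question whether $f(y)<f(z)$.

We write $f_x=f\circ\exp_x:T_xM\to\mathbb R$ for the pullback. Closed bounded subsets of $M$ are compact. Hence, as $x$ ranges over a bounded set, the functions $f_x$ have a common Lipschitz constant on balls of any fixed radius about $0_x$.

**Definition 2.1.** *For $\varepsilon>0$ set*

$$\partial_\varepsilon f(x)=\operatorname{conv}\bigcup_{\|y\|\le\varepsilon}\partial f_x(y),\qquad \psi_\varepsilon(x)=\min\{\|\xi\|:\xi\in\partial_\varepsilon f(x)\}.$$

The number $\psi_\varepsilon(x)$ is nonincreasing in $\varepsilon$. In $\mathbb R^n$ it is the usual measure of Goldstein stationarity. Our definition transports subgradients by the adjoint of $d\exp_x$, while [13] uses its inverse. The metric in normal coordinates is $I+O(\|y\|^2)$, so the two resulting measures differ by $O(\varepsilon^2)$ as $\varepsilon\to0$, uniformly on compact sets.

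**Lemma 2.2.** *If $\bar x$ is not Clarke critical, then there are $\varepsilon,\eta>0$ such that $\psi_\varepsilon\ge\eta$ on a neighborhood of $\bar x$.*

*Proof.* By separation and upper semicontinuity, there are a smooth unit vector field $X$ near $\bar x$ and $\eta>0$ such that $\langle\xi,X(z)\rangle\le-2\eta$ for all $z$ near $\bar x$ and all $\xi\in\partial f(z)$. The norm of $d\exp_x(y)X(x)-X(\exp_xy)$ tends to zero as $(x,y)\to(\bar x,0)$. By the chain rule, $\partial f_x(y)\subset d\exp_x(y)^*\partial f(\exp_xy)$. Therefore $\langle\xi,X(x)\rangle\le-\eta$ for all $\xi\in\partial_\varepsilon f(x)$, if $\varepsilon$ is small and $x$ is near $\bar x$. $\square$

We call $\Phi:TM\to\mathbb R$ *admissible* if it satisfies Assumption 3.1 of [13], that is:

- $\Phi(x,\cdot)$ is lower semicontinuous, $\Phi(x,0)=0$, and $\Phi(x,\alpha d)\le\alpha\Phi(x,d)$ for $0\le\alpha\le1$;
- $f_x(d)-f(x)\le\Phi(x,d)+o(\|d\|)$, uniformly for $x$ in compact sets;
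- $x\mapsto\sup_{\|d\|\le\nu}(-\Phi(x,d))$ is lower semicontinuous for all small $\nu>0$.

A point is *$\Phi$-critical* if this supremum vanishes for some $\nu>0$. For a fixed $c_0\in(0,1]$, a *model step* is a vector $\bar d_k$ with $\|\bar d_k\|\le\delta_k$ and

$$f(x_k)-Q_k(\bar d_k)\ge c_0\max_{\|d\|\le\delta_k}\bigl(f(x_k)-Q_k(d)\bigr).$$

Finally, we recall the Gaussian isoperimetric inequality [5]. Let $Z$ be a standard Gaussian vector and $\mathcal N$ the standard normal distribution function. If $S$ is a closed set and $S_r$ is its closed $r$-neighborhood, then

$$\mathbb P(Z\in S_r)\ge\mathcal N\bigl(\mathcal N^{-1}(\mathbb P(Z\in S))+r\bigr).\tag{2.1}$$

## 3. A TRUST REGION METHOD WITHOUT A RATIO TEST

Each iteration uses a radius $\delta$ and a parameter $\theta\in(0,1]$. The latter is the smallest slope, relative to the Lipschitz constant, that the iteration is designed to detect. A randomized procedure $\mathrm{Step}(x,\delta,\theta)$, constructed in Section 4, returns a trial step.

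---

**Algorithm 1** A trust region algorithm based on comparisons

1. **Data:** a complete Riemannian manifold $M$ and a locally Lipschitz function $f$.
2. **Parameters:** $\delta_0>0$ and a probability measure $\mu$ on $(0,\delta_0]\times(0,1]$.
3. **Input:** $x_1\in M$.
4. **For** $k=1,2,\dots$:
   - Draw $(\delta_k,\theta_k)$ from $\mu$, independently of the past.
   - Compute $d_k=\mathrm{Step}(x_k,\delta_k,\theta_k)$.
   - Choose a finite set $D_k\ni d_k$ of tangent vectors of norm at most $\delta_k$.
   - Using comparisons, let $x_{k+1}$ be a best point of $\{x_k\}\cup\exp_{x_k}(D_k)$.

---

Unless stated otherwise, $D_k=\{d_k\}$. Any additional steps are assumed to be chosen measurably.

**Remark 3.1.** *Accepting every decrease corresponds to a zero threshold in the ratio test. This value is used in the experiments of [13] but is excluded from its theorem. With the classical radius update it can produce noncritical accumulation points, even for smooth functions [26]. The random choice of $\delta_k$ avoids this.*

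**3.1. Convergence Conditions.** Our requirement on the step is the following.

**Assumption 3.1.** *The vector $d=\mathrm{Step}(x,\delta,\theta)$ satisfies $\|d\|\le\delta$. If $f_x$ is $L$-Lipschitz on the ball $\{\|y\|\le\delta\}$ and $\psi_\delta(x)\ge\theta L>0$, then*

$$\mathbb E f_x(d)\le f(x)-\tfrac1{16}\,\delta\,\psi_\delta(x).\tag{3.1}$$

The next assumption is needed only for the complexity bounds. It holds whenever the level set $N=\{x:f(x)\le f(x_1)\}$ is bounded.

**Assumption 3.2.** *The gap $\Delta=f(x_1)-\inf f$ is finite, and there is $L>0$ such that $f_x$ is $L$-Lipschitz on $\{\|y\|\le\delta_0\}$ for every $x\in N$.*

The measure $\mu$ enters through the quantity

$$\gamma(\varepsilon,\theta)=\mathbb E\bigl[\delta_1\mathbf 1\{\delta_1\le\varepsilon,\ \theta_1\le\theta\}\bigr].$$

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 1.*

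*(a) If $\gamma(\varepsilon,\theta)>0$ for all $\varepsilon,\theta>0$, then almost surely every accumulation point of $\{x_k\}$ is Clarke critical.*

*(b) Suppose in addition that each $D_k$ contains a model step for a fixed admissible $\Phi$, and that $\|B_k\|\le C$ for a constant $C$. Then almost surely every accumulation point is also $\Phi$-critical.*

*(c) If Assumption 3.2 holds, $0<\varepsilon\le\delta_0$, $0<\eta\le L$ and $\gamma(\varepsilon,\eta/L)>0$, then*

$$\mathbb E\sum_{k=1}^\infty\psi_\varepsilon(x_k)\,\mathbf 1\{\psi_\varepsilon(x_k)\ge\eta\}\le\frac{16\Delta}{\gamma(\varepsilon,\eta/L)}.\tag{3.2}$$

The first two parts rely on a lemma. We write $\mathbb E_k$ for the expectation conditional on everything that precedes iteration $k$.

**Lemma 3.3.** *Let $O\subset M$ be bounded and open, and let $c>0$. If $\mathbb E_k[f(x_k)-f(x_{k+1})]\ge c$ whenever $x_k\in O$, then almost surely $x_k\in O$ for only finitely many $k$.*

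*Proof.* The intervals $[f(x_{k+1}),f(x_k)]$ have disjoint interiors. If $x_k\in O$, then both $x_k$ and $x_{k+1}$ lie in the closed $\delta_0$-neighborhood of $O$, which is compact. The total length of the intervals with $x_k\in O$ is therefore at most the oscillation of $f$ on this neighborhood. Taking expectations shows that the expected number of visits to $O$ is finite. $\square$

*Proof of Theorem 3.2.* Suppose that $\psi_\varepsilon(x_k)\ge\eta$ and that $f_{x_k}$ is $L$-Lipschitz on the ball of radius $\delta_0$. If $\delta_k\le\varepsilon$ and $\theta_k\le\eta/L$, then $\psi_{\delta_k}(x_k)\ge\psi_\varepsilon(x_k)\ge\theta_kL$, so (3.1) applies. For all other draws the decrease is nonnegative. Hence

$$\mathbb E_k[f(x_k)-f(x_{k+1})]\ge\tfrac1{16}\,\gamma(\varepsilon,\eta/L)\,\psi_\varepsilon(x_k).\tag{3.3}$$

Summing over $k$ proves (c).

By (3.3) and Lemma 2.2, every point that is not Clarke critical has a neighborhood to which Lemma 3.3 applies. Countably many of these neighborhoods cover all such points. This proves (a).

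For (b), let $\bar x$ not be $\Phi$-critical, and fix a small $\nu>0$. By lower semicontinuity there are $a>0$ and a bounded open neighborhood $O$ of $\bar x$ such that each $x\in O$ has a vector $d_x$ with $\|d_x\|\le\nu$ and $\Phi(x,d_x)\le-a\nu$. If $x_k\in O$ and $\delta_k\le\nu$, then testing the model at $(\delta_k/\nu)d_{x_k}$ gives

$$Q_k(\bar d_k)-f(x_k)\le c_0\bigl(-a\delta_k+\tfrac12C\delta_k^2\bigr).$$

Consequently

$$f(x_{k+1})-f(x_k)\le\Phi(x_k,\bar d_k)+o(\delta_k)\le-c_0a\delta_k+C\delta_k^2+o(\delta_k),$$

uniformly on $O$. For some $\varepsilon>0$ the right side is at most $-c_0a\delta_k/2$ whenever $\delta_k\le\varepsilon$. Thus Lemma 3.3 applies with $c=c_0a\gamma(\varepsilon,1)/2$, and we conclude as in (a). $\square$

## 4. A SUITABLE TRIAL STEP

We now construct steps that satisfy Assumption 3.1. Fix $x$, $\delta$ and $\theta$. Identify $T_xM$ isometrically with $\mathbb R^n$, and let $\mathbb B$ be its closed unit ball.

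The procedures below act on a positive multiple $F$ of the function $y\mapsto f_x(\delta y)$, and they do not depend on which multiple is chosen. For the analysis we suppose that the hypotheses of (3.1) hold, and we take

$$F(y)=\frac{\theta}{\delta\psi_\delta(x)}\,f_x(\delta y).$$

Let $\xi^*$ be the shortest element of $\partial_\delta f(x)$, and put $w^*=-\xi^*/\|\xi^*\|$. Then $F$ is $1$-Lipschitz on $\mathbb B$, and almost everywhere on $\mathbb B$

$$\nabla F\in\mathcal K:=\{g:\|g\|\le1,\ \langle g,w^*\rangle\le-\theta\}.\tag{4.1}$$

**4.1. A walk in the trust region.** The following walk is the conversion scheme of [8], with online gradient ascent [28] as the learner. It depends on a number $V>0$ and on a *rule* that produces a random vector $v(p,w)$ for $\|p\|\le1/2$ and $\|w\|\le1$.

---

**Algorithm 2** $\mathrm{Step}(x,\delta,\theta)$

1. Set $T=\lceil576V/\theta^2\rceil$, $\alpha=(VT)^{-1/2}$ and $y_0=w_1=0$.
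2. **For** $t=1,\dots,T$:
   - Set $y_t=y_{t-1}+w_t/(2T)$, and draw $p_t$ uniformly from the segment $[y_{t-1},y_t]$.
   - Compute $v_t=v(p_t,w_t)$ with fresh randomness.
   - Let $w_{t+1}$ be the projection of $w_t+\alpha v_t$ onto $\mathbb B$.
3. **Return** $\delta y_T$.

---

All points $y_t$ and $p_t$ lie in $\frac12\mathbb B$.

**Lemma 4.1.** *Let $H$ be continuously differentiable near $\frac12\mathbb B$, with $|H-F|\le\theta/32$ on $\frac12\mathbb B$, and let $\lambda\ge1/6$ be a constant. Suppose that every call of the rule satisfies, conditionally on the past,*

$$\mathbb E\|v\|^2\le V,\qquad\mathbb E\langle v,w^*-w\rangle\ge\lambda\Bigl(\frac\theta2+\langle\nabla H(p),w\rangle\Bigr).\tag{4.2}$$

*Then the output of Algorithm 2 satisfies (3.1).*

*Proof.* Since the projection is nonexpansive,

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\alpha\langle v_t,w^*-w_t\rangle+\alpha^2\|v_t\|^2.$$

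Summation yields

$$\mathbb E\sum_{t=1}^T\langle v_t,w^*-w_t\rangle\le\frac1{2\alpha}+\frac{\alpha VT}2=\sqrt{VT}.$$

The point $p_t$ is uniform on its segment, so (4.2) gives

$$\mathbb EH(y_T)-H(0)=\frac1{2T}\sum_{t=1}^T\mathbb E\langle\nabla H(p_t),w_t\rangle\le\frac12\Bigl(-\frac\theta2+6\sqrt{V/T}\Bigr)\le-\frac\theta8.$$

Hence $\mathbb EF(y_T)-F(0)\le-\theta/16$, which is (3.1). $\square$

All our rules use a nonincreasing weight $P:\mathbb R\to[0,1]$. For any such function and all real $s$,

$$P(s)(s^*-s)\ge P(s_0)(s_0-s)\qquad\text{whenever }s_0\le s^*.\tag{4.3}$$

Indeed, the difference of the two sides is $P(s)(s^*-s_0)+(P(s)-P(s_0))(s_0-s)$, and both terms are nonnegative. The number $s_0$ appears only in the analysis, so it may depend on quantities that the algorithm cannot observe.

**4.2. Gradient directions.** We first show the idea in a simpler setting. Suppose that the direction of $\nabla f_x$, but not its length, is available wherever this gradient exists and is nonzero. Let $\rho=\theta/64$ and draw $q$ uniformly from $p+\rho\mathbb B$. Set

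$$u=-\frac{\nabla F(q)}{\|\nabla F(q)\|},\qquad v=P(\langle u,w\rangle)\,u,\qquad P(s)=\frac{\theta}{\max\{\theta,s\}},\tag{4.4}$$

with $v=0$ if $u$ is undefined.

**Proposition 4.2.** *With the rule (4.4) and $V=1$, Algorithm 2 satisfies Assumption 3.1 and uses $O(\theta^{-2})$ gradient directions.*

*Proof.* Let $H(p)=\mathbb EF(q)$. Then $|H-F|\le\rho$ and $\nabla H(p)=\mathbb E\nabla F(q)$. By (4.1), almost surely $G=\|\nabla F(q)\|$ lies in $[\theta,1]$ and $\langle u,w^*\rangle\ge\theta/G$. Apply (4.3) with $s=\langle u,w\rangle$, $s^*=\langle u,w^*\rangle$ and $s_0=\theta/G$. Since $P(s_0)=G$,

$$\langle v,w^*-w\rangle\ge G\bigl(\theta/G-\langle u,w\rangle\bigr)=\theta+\langle\nabla F(q),w\rangle.$$

Thus (4.2) holds with $\lambda=1$. $\square$

The true gradient appears on the right side, although its length was never observed. For $s\ge\theta$ the weight is the derivative of $\theta\log s$, and the cancellation reflects the scale invariance of logarithmic utility, familiar from portfolio selection [7].

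**4.3. Exact comparisons.** For smooth functions, a comparison along a random vector gives an estimate of the gradient direction [23]. A Lipschitz function need not be nearly affine at any prescribed scale, so we choose the scale at random. A second comparison produces the weight. Set

$$\rho=\theta/64,\qquad\beta=3\theta/4,\qquad J=\lceil10^{18}n^4\theta^{-10}\rceil.$$

Draw independently:

- a point $q$, uniformly from $p+\rho\mathbb B$;
- a length $h$, uniformly from $\{2^{-j}\rho/n:1\le j\le J\}$;
- standard Gaussian vectors $Z,Z'$ and a standard normal number $\zeta$.

For $a\ne0$, let $I(a)=1$ if $F(q+ha/\|a\|)<F(q)$, and let $I(a)=0$ otherwise. Our rule is

$$v=\bigl(1-I(|\zeta|w+\beta Z')\bigr)\bigl(2I(Z)-1\bigr)Z.\tag{4.5}$$

Thus $w$ is corrected only when a random perturbation of $w$ fails to descend. The rule uses two comparisons, both between points of $\mathbb B$.

We can now state our main result.

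**Theorem 4.3.** *Let $f$ be locally Lipschitz on a complete $n$-dimensional Riemannian manifold, and let all comparisons be exact. With the rule (4.5) and $V=n$, Algorithm 2 satisfies Assumption 3.1, so Theorem 3.2 applies. If $D_k=\{d_k\}$, iteration $k$ of Algorithm 1 uses at most $1155\,n\theta_k^{-2}$ comparisons and no other information about $f$. Moreover, the following hold.*

*(a) Let Assumption 3.2 hold, let $0<\varepsilon\le\delta_0$ and $0<\eta\le L$, and let $\mu$ be the point mass at $(\varepsilon,\eta/L)$. Put $K=\lfloor16\Delta/(\varepsilon\eta)\rfloor+1$ and draw $\hat x$ uniformly from $x_1,\dots,x_K$. Then $\mathbb E\psi_\varepsilon(\hat x)\le2\eta$, and the number of comparisons is*

$$O\Bigl(\frac{n\Delta L^2}{\varepsilon\eta^3}\Bigr),$$

*with an absolute implied constant.*

*(b) Let $\mu$ give the point $(2^{-i}\delta_0,2^{-j})$ a mass proportional to $4^{-j}(i+1)^{-2}(j+1)^{-2}$, for all integers $i,j\ge0$. Then each iteration uses $O(n)$ comparisons in expectation, and almost surely every accumulation point is Clarke critical. If Assumption 3.2 holds, then for all $0<\varepsilon\le\delta_0$ and $0<\eta\le L$,*

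$$\mathbb E\,\#\{k:\psi_\varepsilon(x_k)\ge\eta\}\le\frac{256\,\Delta L^2}{\varepsilon\eta^3}\Bigl(\log_2\frac{4\delta_0}\varepsilon\Bigr)^2\Bigl(\log_2\frac{4L}\eta\Bigr)^2.$$

*If $K$ exceeds the right side, a point $\hat x$ drawn uniformly from $x_1,\dots,x_K$ again satisfies $\mathbb E\psi_\varepsilon(\hat x)\le2\eta$.*

The proof requires a quantitative form of Rademacher's theorem. It is a variant of Dorronsoro's estimate [11], and we prove it to record the dependence on $n$.

**Lemma 4.4.** *Let $q$ and $h$ be as above, and let $g$ be the average of $\nabla F$ over $q+h\mathbb B$. For every fixed unit vector $a$,*

$$\mathbb E\Bigl|\frac{F(q+ha)-F(q)}h-\langle g,a\rangle\Bigr|^2\le\frac{1200\,n^3}J.$$

*Proof.* Choose a $(2n/\rho)$-Lipschitz function $\chi$ with values in $[0,1]$ that equals $1$ within distance $\rho(1+\frac1{2n})$ of $p$ and vanishes beyond distance $\rho(1+\frac1n)$. Put $\tilde F=\chi\cdot(F-F(p))$. Since $h\le\rho/(2n)$, replacing $F$ by $\tilde F$ does not change the expression in the lemma. We have $\|\nabla\tilde F\|\le1+4n\le5n$ and $(1+1/n)^n\le3$, so

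$$\|\nabla\tilde F\|_{L^2}^2\le75n^2\operatorname{vol}(\rho\mathbb B).$$

As a function of $q\in\mathbb R^n$, the expression inside the absolute value is obtained from $\tilde F$ by the Fourier multiplier

$$m_h(\xi)=\frac{e^{ih\langle\xi,a\rangle}-1}h-i\langle\xi,a\rangle\,\phi(h\xi),$$

where $\phi$ is the characteristic function of the uniform distribution on $\mathbb B$. Clearly $|1-\phi(\xi)|\le\|\xi\|$, and the divergence theorem gives $|\phi(\xi)|\le n/\|\xi\|$. Therefore

$$|m_h(\xi)|\le\|\xi\|\min\Bigl\{2h\|\xi\|,\frac{3n}{h\|\xi\|}\Bigr\}.$$

The square of this minimum is at most $6n$. Along dyadic values of $h$ it decays with ratio $1/4$ on both sides of the crossing point. Hence $\sum_h|m_h(\xi)|^2\le16n\|\xi\|^2$. Apply Plancherel's theorem and divide by $J\operatorname{vol}(\rho\mathbb B)$. $\square$

*Proof of Theorem 4.3.* We verify (4.2). Clearly $\mathbb E\|v\|^2\le n$. Let $H(p)=\mathbb EF(q+hU)$, where $U$ is uniform on $\mathbb B$ and independent of $(q,h)$. This function is continuously differentiable, $|H-F|\le2\rho=\theta/32$, and $\nabla H(p)=\mathbb Eg$, with $g$ as in Lemma 4.4. By (4.1) and convexity, $g\in\mathcal K$.

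*The linearized rule.* Define $v^\circ$ by (4.5), with $I(a)$ replaced by $I^\circ(a)=\mathbf 1\{\langle g,a\rangle<0\}$. Condition on $(q,h)$ and write

$$G=\|g\|\in[\theta,1],\qquad u=-g/G,\qquad s=\langle u,w\rangle,\qquad s^*=\langle u,w^*\rangle\ge\theta/G.$$

The first factor of $v^\circ$ equals $1$ exactly when $-\langle u,Z'\rangle/|\zeta|\ge s/\beta$. The left side is a standard Cauchy variable, so this event has probability

$$P(s)=\frac1\pi\operatorname{arccot}\frac s\beta,$$

where $\operatorname{arccot}$ takes values in $(0,\pi)$. The remaining factor $\operatorname{sign}(\langle u,Z\rangle)Z$ is independent of the first and has mean $\sqrt{2/\pi}\,u$.

Take $s_0=\beta\cot(\pi G/4)$, so that $P(s_0)=G/4$. Since $\pi G/4\le\tan(\pi G/4)\le G$ for $0\le G\le1$,

$$\frac\beta G\le s_0\le\frac{4\beta}{\pi G}\le s^*.$$

By (4.3), $P(s)(s^*-s)\ge(\beta-Gs)/4=(\beta+\langle g,w\rangle)/4$. Averaging over $(q,h)$, we obtain

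$$\mathbb E\langle v^\circ,w^*-w\rangle\ge\lambda\Bigl(\frac{3\theta}4+\langle\nabla H(p),w\rangle\Bigr),\qquad\lambda=\frac14\sqrt{\frac2\pi}>\frac16.\tag{4.6}$$

*The linearization error.* Let $a$ be either $Z$ or $|\zeta|w+\beta Z'$. Then $a$ is independent of $(q,h)$, and $\mathbb E\|a\|^2\le2n$. Put

$$r=\|a\|\,\frac{F(q+ha/\|a\|)-F(q)}h-\langle g,a\rangle,\qquad\kappa=10^{-5}\theta^4.$$

If $|r|\le\kappa<|\langle g,a\rangle|$, then $I(a)=I^\circ(a)$. Given $(q,h,\zeta)$, the variable $\langle g,a\rangle$ is normal with standard deviation at least $\beta\theta=3\theta^2/4$. Together with Lemma 4.4 and Markov's inequality, this gives

$$\mathbb P\bigl(I(a)\ne I^\circ(a)\bigr)\le\frac{2\kappa}{\theta^2}+\frac{2400\,n^4}{J\kappa^2}\le5\cdot10^{-5}\,\theta^2.$$

Hence $\mathbb P(v\ne v^\circ)\le10^{-4}\theta^2$. Since $|\langle v-v^\circ,w^*-w\rangle|\le2|\langle Z,w^*-w\rangle|$ and $\|w^*-w\|\le2$, the Cauchy–Schwarz inequality yields

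$$\mathbb E|\langle v-v^\circ,w^*-w\rangle|\le4\cdot10^{-2}\,\theta<\lambda\theta/4.$$

Combined with (4.6), this proves (4.2). Assumption 3.1 follows from Lemma 4.1.

*Counting comparisons.* An iteration uses $2T+1\le1155\,n\theta_k^{-2}$ comparisons. By (3.2),

$$\frac1K\sum_{k=1}^K\mathbb E\psi_\varepsilon(x_k)\le\eta+\frac{16\Delta}{K\gamma(\varepsilon,\eta/L)}.\tag{4.7}$$

In case (a) we have $\gamma(\varepsilon,\eta/L)=\varepsilon$, so the right side is at most $2\eta$. Only $K-1\le16\Delta/(\varepsilon\eta)$ iterations are needed to compute $x_1,\dots,x_K$.

In case (b) the normalizing factor of $\mu$ lies in $(1/2,1)$. Thus $\mathbb E\theta_k^{-2}\le(\pi^2/6)^2$, which bounds the expected cost. For $\varepsilon\le\delta_0$ and $\theta\le1$, consider the least $i$ and $j$ with $2^{-i}\delta_0\le\varepsilon$ and $2^{-j}\le\theta$. This atom alone gives

$$\gamma(\varepsilon,\theta)\ge\frac{\varepsilon\theta^2}{16\,\bigl(\log_2(4\delta_0/\varepsilon)\bigr)^2\bigl(\log_2(4/\theta)\bigr)^2}.$$

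The remaining assertions follow from Theorem 3.2 and (4.7). $\square$

The same count with Proposition 4.2 gives the dimension-free bound $O(\Delta L^2\varepsilon^{-1}\eta^{-3})$ in the setting of part (a), when gradient directions are available.

**4.4. Inexact comparisons.** The lengths $h$ in Section 4.3 are exponentially small in $n$ and $1/\theta$, so the rule (4.5) depends on exact answers. We now remove this dependence. We say that comparisons have *tolerance* $\tau$ if the answer is correct whenever $|f(y)-f(z)|>\tau$. Otherwise it may be chosen by an adversary.

The next rule averages the samples that beat a median. This kind of selection comes from evolution strategies, whose connection with quantiles is studied in [20]. Put $\sigma=\theta/(64\sqrt n)$, and let $m$ be the least odd integer with $m\ge n+1600/\theta^2$. Note that $m\le\sigma^{-2}$.

Draw independent standard Gaussian vectors $Z_1,\dots,Z_{2m}$. If $\sigma\|Z_i\|>1/2$ for some $i$, return $v=0$. Otherwise write $X_i=F(p+\sigma Z_i)$, and use comparisons to find the index $i^*$ of the median of $X_{m+1},\dots,X_{2m}$. With correct answers this takes $O(m)$ comparisons [4]. If wrong answers prevent completion within that budget, take $i^*=2m$. With $m$ further comparisons, compute

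$$\hat b=\frac1m\sum_{i=1}^mZ_i\,\mathbf 1\{X_i<X_{i^*}\},\qquad v=P(\langle\hat b,w\rangle)\,\hat b,\qquad P(s)=\frac{\theta/4}{\max\{\theta/4,s\}},\tag{4.8}$$

where the indicators stand for the answers received.

**Theorem 4.5.** *Suppose that $\Delta<\infty$ and that $f_x$ is $L$-Lipschitz on $\{\|y\|\le\varepsilon\}$ for all $x\in M$. Let $0<\eta\le L$, and let all comparisons have tolerance*

$$\tau\le L\varepsilon\Bigl(\frac\eta{64L\sqrt n}\Bigr)^8.$$

*Run Algorithm 1 with $\delta_0=\varepsilon$, the rule (4.8) and $V=3$, and choose $\mu$, $K$ and $\hat x$ as in Theorem 4.3(a). Then $\mathbb E\psi_\varepsilon(\hat x)\le3\eta$, and the number of comparisons is*

$$O\Bigl(\Bigl(n+\frac{L^2}{\eta^2}\Bigr)\frac{\Delta L^2}{\varepsilon\eta^3}\Bigr).$$

For the analysis we extend $F$ from $\mathbb B$ to $\mathbb R^n$. Let $s_{\mathcal K}$ be the support function of $\mathcal K$. By (4.1), $F(y)-F(z)\le s_{\mathcal K}(y-z)$ on $\mathbb B$. The function

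$$y\mapsto\min_{z\in\mathbb B}\{F(z)+s_{\mathcal K}(y-z)\}$$

agrees with $F$ on $\mathbb B$ and satisfies the same inequality everywhere. We denote it again by $F$, so that (4.1) holds almost everywhere on $\mathbb R^n$.

**Lemma 4.6.** *Let $Z$ be standard Gaussian, and let $R$ be the distribution function of $X=F(p+\sigma Z)$. Set*

$$b(t)=\mathbb E[Z\,\mathbf 1\{X<t\}],\qquad g(t)=\mathbb E[\nabla F(p+\sigma Z)\mid X=t]\in\mathcal K.$$

*Then $X$ has a density $R'\le(\sqrt{2\pi}\sigma\theta)^{-1}$. For almost every $t$ we have $b(t)=-\sigma R'(t)g(t)$, and $\sigma R'(t)\ge1/4$ if $1/4\le R(t)\le3/4$.*

*Proof.* On every line parallel to $w^*$, the function $z\mapsto F(p+\sigma z)$ decreases at rate at least $\sigma\theta$. Conditioning on the component of $Z$ orthogonal to $w^*$ gives the density bound.

For $\varphi\in C_c^\infty(\mathbb R)$, Gaussian integration by parts gives

$$\int\varphi(t)b(t)\,dt=\mathbb E\Bigl[Z\int_X^\infty\varphi(t)\,dt\Bigr]=-\sigma\,\mathbb E[\varphi(X)\nabla F(p+\sigma Z)]=-\sigma\int\varphi(t)R'(t)g(t)\,dt.$$

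This proves the identity.

Since $F$ is $1$-Lipschitz, (2.1) implies $R(t+\sigma r)\ge\mathcal N(\mathcal N^{-1}(R(t))+r)$ for $r>0$. Letting $r\downarrow0$, we get $\sigma R'(t)\ge\mathcal N'(\mathcal N^{-1}(R(t)))$ wherever $R$ is differentiable. The right side exceeds $0.3$ if $1/4\le R(t)\le3/4$. $\square$

*Proof of Theorem 4.5.* Consider an iteration with $\psi_\varepsilon(x)\ge\eta=\theta L$. By the definition of $F$, comparisons are correct whenever the values of $F$ differ by more than $\sigma^8$. We verify (4.2) with $\lambda=1/4$ and

$$H(p)=\mathbb E\operatorname{median}(X_{m+1},\dots,X_{2m}).$$

*The ideal rule.* Let $i^\circ$, $\hat b^\circ$ and $v^\circ$ be computed with the extended $F$, with correct answers, and without the test on $\|Z_i\|$. Put $t=X_{i^\circ}$.

The function $H$ is smooth, since it is the restriction to the diagonal of a Gaussian convolution on $(\mathbb R^n)^m$. The median of the numbers $\|Z_i\|$ is at most twice their mean, so $|H-F|\le2\sigma\sqrt n=\theta/32$. The values $X_i$ are almost surely distinct. Differentiating under the expectation and then conditioning on these values, we find

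$$\nabla H(p)=\mathbb E\nabla F(p+\sigma Z_{i^\circ})=\mathbb Eg(t).$$

Condition on $Z_{m+1},\dots,Z_{2m}$, and abbreviate $b=b(t)$, $g=g(t)$ and $A=\sigma R'(t)$. Then $\hat b^\circ$ is an average of $m$ independent vectors with mean $b$, and $\|b\|\le1$. Hence, conditionally,

$$\mathbb E\|\hat b^\circ\|^2\le1+n/m\le2,\qquad\mathbb E|\langle\hat b^\circ-b,a\rangle|\le m^{-1/2}\quad\text{for }\|a\|\le1.\tag{4.9}$$

Suppose that $1/4\le R(t)\le3/4$. By Lemma 4.6, almost surely $b=-Ag$ and $A\ge1/4$. Apply (4.3) with $s=\langle\hat b^\circ,w\rangle$, $s^*=\langle b,w^*\rangle$ and $s_0=A\theta\le s^*$. Since $P(s_0)=1/(4A)\le1$, we obtain

$$\langle v^\circ,w^*-w\rangle\ge\tfrac14\bigl(\theta+\langle g,w\rangle\bigr)-|\langle\hat b^\circ-b,w\rangle|-|\langle\hat b^\circ-b,w^*\rangle|.$$

The variable $R(t)$ is the median of $m$ independent uniform variables, so it has mean $1/2$ and variance $1/(4m+8)$. It therefore lies outside $[1/4,3/4]$ with probability at most $4/m$. In that case (4.9) shows that the conditional mean of $\langle v^\circ,w^*-w\rangle$ is at least $-2\sqrt2$, which exceeds $\frac14(\theta+\langle g,w\rangle)-4$. Since $2/\sqrt m+16/m\le\theta/16$, it follows that

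$$\mathbb E\langle v^\circ,w^*-w\rangle\ge\tfrac14\bigl(\theta+\langle\nabla H(p),w\rangle\bigr)-\frac\theta{16}.\tag{4.10}$$

*Wrong answers.* We have $v=v^\circ$ unless $\sigma\|Z_i\|>1/2$ for some $i$, or $|X_i-X_j|\le\sigma^8$ for some $i\ne j$. Put $S=\sigma^{-2}\ge4096n$. Since $\mathbb Ee^{\|Z\|^2/4}=2^{n/2}$, the first event has probability at most

$$2m\,2^{n/2}e^{-S/16}\le2Se^{-S/32}\le\sigma^2/2.$$

By the density bound, the second event has probability at most $2m^2\sigma^7/\theta\le2\sigma^3/\theta\le\sigma^2/2$.

Thus $\mathbb P(v\ne v^\circ)\le\sigma^2$, whatever the adversary does. Moreover, $\|v\|\le1/(2\sigma)$ always. It follows that $\mathbb E\|v\|^2\le2+1/4\le3$ and

$$\mathbb E|\langle v-v^\circ,w^*-w\rangle|\le2\Bigl(\frac\sigma2+\sqrt2\,\sigma\Bigr)\le4\sigma\le\frac\theta{16}.$$

Together with (4.10), this proves (4.2). Hence (3.1) holds.

*The outer iteration.* The acceptance test guarantees $f(x_{k+1})\le\min\{f(x_k),f_{x_k}(d_k)\}+\tau$. Therefore

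$$\mathbb E_k[f(x_k)-f(x_{k+1})]\ge\frac\varepsilon{16}\,\psi_\varepsilon(x_k)\,\mathbf 1\{\psi_\varepsilon(x_k)\ge\eta\}-\tau.$$

Summing over $k\le K$ gives

$$\mathbb E\psi_\varepsilon(\hat x)\le\eta+\frac{16\Delta}{\varepsilon K}+\frac{16\tau}\varepsilon\le3\eta.$$

Each of the $K-1$ iterations uses $O(m\theta^{-2})$ comparisons, which gives the stated count. $\square$

## 5. EXAMPLES

**5.1. Problems on a sphere.** On the unit sphere $S^n$ the differential of the exponential map has norm at most $1$. Hence $L$ can be taken to be the Lipschitz constant of $f$. Two of the test problems in [13] are the geometric median and the maximum of Rayleigh quotients,

$$f(x)=\frac1l\sum_{i=1}^l\operatorname{dist}(x,z_i)\qquad\text{and}\qquad f(x)=\max_{1\le i\le l}\tfrac12x^TA_ix.$$

If the symmetric matrices $A_i$ are scaled so that $\|A_i\|\le1$, both problems have $L=1$ and $\Delta\le\pi$. Theorem 4.3(a) then gives the bound $O(n\varepsilon^{-1}\eta^{-3})$, independently of $l$. The iterates remain the same if only an unknown strictly increasing transform of $f$ can be compared, even a discontinuous one.

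**5.2. Distance functions.** A counting argument shows that the number of comparisons must grow at least linearly with the dimension.

**Proposition 5.1.** *Let $\Delta,L,\varepsilon>0$, and consider the functions $f(x)=L\|x-a\|$ on $\mathbb R^n$ with $\|a\|\le\Delta/L$. Suppose that a randomized algorithm makes at most $Q$ comparisons and, for each such function, returns with probability at least $1/2$ a point $\hat x$ with $\psi_\varepsilon(\hat x)\le L/2$. Then*

$$Q\ge n\log_2\frac\Delta{2L\varepsilon}-1.$$

*Proof.* If $\|x-a\|\ge2\varepsilon$, all gradients within distance $\varepsilon$ of $x$ make an angle of at most $\pi/6$ with $x-a$. Hence $\psi_\varepsilon(x)\ge\sqrt3L/2$, and success requires $\|\hat x-a\|<2\varepsilon$.

Draw $a$ uniformly from the ball of radius $\Delta/L$, and fix the internal randomness of the algorithm. There are then at most $2^Q$ possible outputs. The probability of success is thus at most $2^Q(2L\varepsilon/\Delta)^n$, and the claim follows. $\square$

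For $\Delta=4L\varepsilon$ and $\eta=L/8$, Theorem 4.3(a) and Markov's inequality solve this task from $x_1=0$ with $O(n)$ comparisons, while at least $n-1$ are necessary.

## 6. CONCLUSIONS

With a random radius and a step computed from comparisons, a Riemannian trust region method needs neither a model function nor a ratio test. For every locally Lipschitz objective, the universal version almost surely has only Clarke critical accumulation points. Under Assumption 3.2, the tuned version attains the order of complexity proved in [18] for function values. With inexact comparisons, the same order holds under the hypotheses of Theorem 4.5 when $n\ge L^2/\eta^2$.

These results concern query complexity. The constants have not been optimized, and we make no claim about practical performance. We have not shown that the powers of $\varepsilon$ and $\eta$ are optimal for comparisons. We also do not know whether the additional term $L^2/\eta^2$ in Theorem 4.5 can be removed.
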